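\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cond}{\operatorname{cond}}

\begin{document}

\begin{frontmatter}
\title{A short proof of the condition number bound of two-level adaptive BDDC for plane wave Helmholtz systems in two dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The two-level adaptive balancing domain decomposition by constraints (BDDC) algorithm of Peng, Wang and Shu is considered for the weighted plane wave least-squares discretization of two-dimensional Helmholtz equations. Its condition number was shown by these authors to be at most $2C_F^2\Theta$, where $\Theta\ge1$ is the tolerance and $C_F$ is the largest number of interfaces of a subdomain. We give a short self-contained proof which consists of expanding one square on each interface and evaluating the sum at one test vector. Neither the norm of the jump operator nor the interaction between different interfaces has to be estimated. Under the same hypotheses, the proof yields the smaller bound $(1+C_F(\sqrt\Theta-1))^2$. A matrix example shows that this bound is optimal if arbitrary positive semi-definite subdomain matrices are admitted.
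\end{abstract}

\begin{keyword}
Helmholtz equation \sep plane wave discretization \sep adaptive BDDC \sep condition number \sep parallel sum
\MSC[2010] 65N55 \sep 65F10 \sep 65N30
\end{keyword}
\end{frontmatter}

\section{Introduction}

Time-harmonic waves are modelled by the Helmholtz equation, and plane waves are a natural basis for approximating its oscillatory solutions. The weighted plane wave least-squares (PWLS) method \cite{MW1999,HY2014} produces a Hermitian positive definite (HPD) system. This system is badly conditioned, so the conjugate gradient method needs a good preconditioner.

Balancing domain decomposition by constraints (BDDC) is due to Dohrmann \cite{D2003}. Mandel and Soused\'ik \cite{MS2007a} proposed to select its primal constraints from eigenvalue problems on pairs of subdomains. Eigenvalue problems built on the parallel sum go back to Dohrmann and Pechstein and, for general scalings, to Klawonn, Radtke and Rheinbach; see \cite{KRR2016,CW2016,KCW2017,PD2017}. Peng, Wang and Shu \cite{PWS2018} carried this construction over to the PWLS method in two dimensions. Their main result \cite[Theorem 4.1, with the constant of Lemma 4.2]{PWS2018} states that the two-level preconditioned operator $\hat G$ satisfies $\cond(\hat G)\le 2C_F^2\Theta$. Here $\Theta\ge1$ is the tolerance and $C_F$ is the largest number of interfaces of a subdomain. Bounds of the form $C_F^2\Theta$ are known from the algebraic theory; see Pechstein and Dohrmann \cite{PD2017} and the account in \cite[Remark 4.3]{S2019}.

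The shortest earlier proofs known to us combine the abstract theory of \cite{MDT2005,LW2006,MS2007b} with the localization of \cite{KRR2016,KCW2017,PD2017}. They have four steps.
\begin{enumerate}
\item[(i)] The spectrum is enclosed in $[1,\|E_D\|^2]$, where $E_D$ is the averaging projection.
\item[(ii)] $E_D$ is exchanged for the jump operator $P_D=I-E_D$. This uses the identity $\|E_D\|=\|P_D\|$ for nontrivial projections, or the spectral equivalence with the dual method FETI-DP, unless a larger constant is accepted.
\item[(iii)] The energy of $P_Dv$ is split over the interfaces. The cross terms between interfaces cost a factor $C_F$.
\item[(iv)] Each piece is bounded through the local eigenvalue problem. Summation costs a second factor $C_F$.
\end{enumerate}

In this paper we estimate the energy inner product of $E_Dv-v$ with $v$, instead of the energy of $E_Dv-v$. This inner product is exactly a sum of interface terms, so step (iii) disappears. Each term is bounded by expanding one square, which takes the place of step (iv). One test vector then gives the eigenvalue bound, replacing step (ii) and the upper estimate in step (i). For the two-level algorithm of \cite{PWS2018}, with no additional hypothesis, we obtain
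\begin{equation}\label{main}
\cond(\hat G)\le\bigl(1+C_F(\sqrt\Theta-1)\bigr)^2\le C_F^2\Theta .
\end{equation}
The first bound equals one at $\Theta=1$. We have not found it in the literature.

Three ideas are borrowed. The minimum property of the parallel sum is due to Anderson and Duffin \cite{AD1969}, and it is already used for adaptive BDDC in \cite{PD2017}. The argument for the lower eigenvalue bound is the usual one \cite[Lemma 4.1]{MS2007b}. Finally, our test vectors are suggested by the known fact that the field of values of a nontrivial projection $P$ is an elliptical disk with foci $0,1$ and major axis $\|P\|$; see Simoncini and Szyld \cite{SS2010}. What we add is the summation of such inner product bounds over the interfaces. Everything needed from these sources is proved below.

Sections 2 and 3 recall the discretization and the preconditioner, and Section 4 proves \eqref{main}. Section 5 discusses the sharpness of the bound, and Section 6 concludes.

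\section{Weighted plane wave least squares formulation}

\subsection{Model problem}

On a bounded connected Lipschitz domain $\Omega\subset\mathbb R^2$, with wave number $\kappa>0$ and data $g\in L^2(\partial\Omega)$, we consider
\[
-\Delta u-\kappa^2u=0\quad\text{in }\Omega,\qquad
(\partial_{\bf n}+i\kappa)u=g\quad\text{on }\partial\Omega .
\]

\subsection{Plane wave discretization}

Let $\{\Omega_m\}$ be a quadrilateral mesh of $\Omega$ such that $\kappa$ has a constant value $\kappa_m$ on each element. Write $\gamma_{mn}$ for the edge shared by $\Omega_m$ and $\Omega_n$, and put $\gamma_m=\partial\Omega_m\cap\partial\Omega$. Fix distinct unit vectors $\boldsymbol d_1,\dots,\boldsymbol d_p$. The space $V_p$ consists of the functions $v$ for which each $v_m=v|_{\Omega_m}$ is a linear combination of the waves $e^{i\kappa_m\boldsymbol d_l\cdot\boldsymbol x}$. Each element thus carries $p$ complex coefficients.

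The PWLS solution $u\in V_p$ satisfies $a(u,v)=\mathcal L(v)$ for all $v\in V_p$, where
\begin{align}
a(u,v)={}&\sum_{m\ne n}\alpha_{mn}\int_{\gamma_{mn}}(u_m-u_n)\overline{(v_m-v_n)}\,ds\notag\\
&+\sum_{m\ne n}\beta_{mn}\int_{\gamma_{mn}}(\partial_{{\bf n}_m}u_m+\partial_{{\bf n}_n}u_n)
\overline{(\partial_{{\bf n}_m}v_m+\partial_{{\bf n}_n}v_n)}\,ds\notag\\
&+\sum_m\theta_m\int_{\gamma_m}(\partial_{\bf n}+i\kappa_m)u_m\,\overline{(\partial_{\bf n}+i\kappa_m)v_m}\,ds\label{form}
\end{align}
and $\mathcal L(v)=\sum_m\theta_m\int_{\gamma_m}g\,\overline{(\partial_{\bf n}+i\kappa_m)v_m}\,ds$. The weights $\alpha_{mn},\beta_{mn},\theta_m$ may be any positive numbers.

The form $a$ is HPD, cf.\ \cite{HY2014}. Indeed, if $a(v,v)=0$, then $v$ and its normal derivative are continuous across the mesh edges, and $\partial_{\bf n}v=-i\kappa v$ on $\partial\Omega$. The imaginary part of Green's formula gives $v=\partial_{\bf n}v=0$ on $\partial\Omega$. An analytic Helmholtz solution with zero Cauchy data on a segment vanishes, so $v=0$ follows element by element.

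\section{Adaptive BDDC preconditioner}

We state the algorithm of \cite{PWS2018} in the original plane wave coefficients. Remark~\ref{same} gives the translation to the dual-primal bases used there.

\subsection{Domain decomposition and Schur complement problem}

Divide $\Omega$ into nonoverlapping subdomains $D_1,\dots,D_{N_d}$, $N_d\ge2$, whose inner boundaries pass through the elements and not along mesh edges. A common edge $F_k=\partial D_r\cap\partial D_j$ is called an interface. Whenever $k$ is given, $r$ and $j$ denote its two subdomains in a fixed order. Let $C_F$ be the largest number of interfaces of a subdomain.

Every element is either interior to one subdomain or cut. A cut element either contains a subdomain vertex, and is called a vertex element, or belongs to exactly one interface $F_k$ and is shared by $D_r$ and $D_j$. Let $n_k$ be the number of coefficients on the elements belonging to $F_k$.

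Put $V^{(r)}=V_p|_{D_r}$, and define $a_r$ on $V^{(r)}$ by restricting the integrals in \eqref{form} to $\bar D_r$. These forms are Hermitian positive semi-definite, and their sum is $a$. Let $V_I^{(r)}\subset V^{(r)}$ consist of the functions supported on interior elements, and set
\[
W^{(r)}=\{v\in V^{(r)}:\ a_r(v,y)=0\ \ \forall y\in V_I^{(r)}\},\qquad W=\prod_{r=1}^{N_d}W^{(r)} .
\]
On $V_I^{(r)}$ the form $a_r$ equals $a$ and is definite. Hence a member of $W^{(r)}$ is determined by its coefficients on the cut elements, and these may be prescribed freely.

For $u,v\in W$, define the total form and the form of the pair adjacent to $F_k$ by
\[
\tilde a(u,v)=\sum_{\nu=1}^{N_d}a_\nu(u^{(\nu)},v^{(\nu)}),\qquad
\langle u,v\rangle_k=\sum_{\nu=r,j}a_\nu(u^{(\nu)},v^{(\nu)}).
\]
Their seminorms are denoted by $\|\cdot\|$ and $|\cdot|_k$. Each subdomain occurs in at most $C_F$ pairs, so
\begin{equation}\label{count}
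\sum_k|v|_k^2\le C_F\|v\|^2 .
\end{equation}
We write $\vec v_k^{\,(\nu)}\in\mathbb C^{n_k}$ for the coefficient vector of $v^{(\nu)}$ on $F_k$, and $[v]_k=\vec v_k^{\,(r)}-\vec v_k^{\,(j)}$ for the jump.

Let $\hat W\subset W$ be the subspace in which the coefficients agree on every cut element. Its members are functions in $V_p$, and $\tilde a=a$ on $\hat W$. The Schur complement problem is the restriction of the PWLS problem to $\hat W$.

\subsection{Local eigenvalue problems and dual spaces}

For $\nu=r,j$ and $x\in\mathbb C^{n_k}$, let $\phi^{k,\nu}(x)\in W^{(\nu)}$ have coefficients $x$ on $F_k$ and zero on all other cut elements. Define Hermitian positive semi-definite matrices by
\begin{align}
x^HS_{F_k}^{(\nu)}x&=a_\nu\bigl(\phi^{k,\nu}(x),\phi^{k,\nu}(x)\bigr),\label{S}\\
x^H\bar S_{F_k}^{(\nu)}x&=\min\{a_\nu(v,v):\ v\in V^{(\nu)},\ \vec v_k=x\}.\label{Sbar}
\end{align}
The second matrix is the Schur complement of the subdomain stiffness matrix onto $F_k$. Choose any scaling matrices with
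\begin{equation}\label{pu}
D_{F_k}^{(r)}+D_{F_k}^{(j)}=I ;
\end{equation}
the multiplicity and deluxe scalings are examples. With $\dagger$ denoting the pseudoinverse, put
\begin{align}
A_k&=(D_{F_k}^{(j)})^HS_{F_k}^{(r)}D_{F_k}^{(j)}+(D_{F_k}^{(r)})^HS_{F_k}^{(j)}D_{F_k}^{(r)},\label{A}\\
B_k&=\bar S_{F_k}^{(j)}\bigl(\bar S_{F_k}^{(r)}+\bar S_{F_k}^{(j)}\bigr)^\dagger\bar S_{F_k}^{(r)} .\notag
\end{align}
The next lemma is the classical property \cite{AD1969} of the parallel sum $B_k$.

\begin{lemma}\label{parallel}
$B_k$ is Hermitian positive semi-definite, and $[v]_k^HB_k[v]_k\le|v|_k^2$ for all $v\in W$.
\end{lemma}

\begin{proof}
Write $X=\bar S_{F_k}^{(r)}$ and $Y=\bar S_{F_k}^{(j)}$. For $z\in\mathbb C^{n_k}$ put $\xi=(X+Y)^\dagger Xz$. The range of $X+Y$ contains that of $X$, so $X(z-\xi)=Y\xi=B_kz$. Any $x,y$ with $x-y=z$ can be written as $x=(z-\xi)+\eta$ and $y=-\xi+\eta$. On expanding, the mixed terms cancel:
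\[
x^HXx+y^HYy=z^HB_kz+\eta^H(X+Y)\eta .
\]
Taking $\eta=0$ proves the first claim. Taking $x=\vec v_k^{\,(r)}$, $y=\vec v_k^{\,(j)}$ and using \eqref{Sbar} proves the second.
\end{proof}

Two positive semi-definite matrices can be diagonalized by a common congruence. Take a basis $\{e_l\}$ of $\mathbb C^{n_k}$ that is orthogonal with respect to both $A_k$ and $B_k$. It consists of generalized eigenvectors,
\[
A_ke_l=\lambda_lB_ke_l ,
\]
where, as usual, $\lambda_l=\infty$ stands for $B_ke_l=0$. Given $\Theta\ge1$, the vectors with $\lambda_l<\Theta$ are called dual and those with $\lambda_l>\Theta$ primal. Ties may be assigned either way. Let $Z_k$ be the span of the dual vectors. Since both forms are diagonal in this basis, $B_k$ is definite on $Z_k$ and
\begin{equation}\label{tol}
z^HA_kz\le\Theta\,z^HB_kz\qquad\forall z\in Z_k .
\end{equation}

\subsection{BDDC preconditioner}

The partially coupled space $\tilde W$ consists of those $v\in W$ whose coefficients agree on every vertex element and whose jumps satisfy $[v]_k\in Z_k$ for all $k$. It contains $\hat W$, and $\tilde a$ is definite on it. Indeed, if $\|v\|=0$, then Lemma~\ref{parallel} forces all jumps to vanish, so $v\in\hat W$ and hence $v=0$.

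The average $E_Dv\in\hat W$ of $v\in\tilde W$ keeps the vertex coefficients of $v$, and its coefficient vector on $F_k$ is
\begin{equation}\label{E}
D_{F_k}^{(r)}\vec v_k^{\,(r)}+D_{F_k}^{(j)}\vec v_k^{\,(j)} .
\end{equation}
By \eqref{pu}, $E_Du=u$ for $u\in\hat W$. Let $\hat S$ and $\tilde S$ be the operators representing $\tilde a$ on $\hat W$ and $\tilde W$, with respect to any fixed inner products. The preconditioner and the preconditioned operator are
\[
M_{BDDC}^{-1}=E_D\tilde S^{-1}E_D^H,\qquad \hat G=M_{BDDC}^{-1}\hat S .
\]
Equivalently, $\hat Gu=E_Dw$, where $w\in\tilde W$ solves
\begin{equation}\label{G}
\tilde a(w,y)=\tilde a(u,E_Dy)\qquad\forall y\in\tilde W .
\end{equation}
The operator $\hat G$ is self-adjoint with respect to $a$, and $\cond(\hat G)$ is the ratio of its extreme eigenvalues.

\begin{remark}\label{same}
This is Algorithm 3.1 of \cite{PWS2018}. There the dual and primal vectors form the columns of matrices $T_\Delta$ and $T_\Pi$, and a partially coupled function has the coefficients $T_\Delta w_\Delta^{(\nu)}+T_\Pi w_\Pi$, $\nu=r,j$, on $F_k$. These are exactly the pairs with difference in $Z_k$. Their average is defined as $\sum_\nu D_{F_k}^{(\nu)}T_\Delta w_\Delta^{(\nu)}+T_\Pi w_\Pi$, which equals \eqref{E} by \eqref{pu}. The matrix $\bar S_{F_k}^{(\nu)}$ is defined through extensions that are $a_\nu$-orthogonal to all $v\in V^{(\nu)}$ with $\vec v_k=0$, and these are the minimizers in \eqref{Sbar}.

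The convention $\lambda_l=\infty$ is no restriction. A null vector $z\neq0$ of $B_k$ with a finite eigenvalue would satisfy $A_kz=0$. If it were dual, the pair $\phi^{k,r}(D_{F_k}^{(j)}z)$, $-\phi^{k,j}(D_{F_k}^{(r)}z)$ would give a nonzero member of $\tilde W$ with zero energy, and $\tilde S^{-1}$ would not exist.
\end{remark}

\section{Analysis of condition number bound}

\begin{lemma}\label{key}
For every $v\in\tilde W$,
\[
2\re\tilde a(E_Dv-v,v)\le C_F(\sqrt\Theta-1)\,\|v\|^2 .
\]
\end{lemma}

\begin{proof}
Put $z_k=[v]_k\in Z_k$. By \eqref{E} and \eqref{pu}, we have $E_Dv-v=\sum_kq_k$, where $q_k\in W$ has the components
\[
q_k^{(r)}=-\phi^{k,r}(D_{F_k}^{(j)}z_k),\qquad q_k^{(j)}=\phi^{k,j}(D_{F_k}^{(r)}z_k),
\]
and is zero on the other subdomains. Its jump is $[q_k]_k=-z_k$.

Let $t>\sqrt\Theta-1$. Then $tv-q_k$ has the jump $(1+t)z_k$ on $F_k$. By \eqref{S}, \eqref{A}, \eqref{tol} and Lemma~\ref{parallel},
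\[
|q_k|_k^2=z_k^HA_kz_k\le(1+t)^2z_k^HB_kz_k\le|tv-q_k|_k^2 .
\]
Expanding the last square and dividing by $t>0$ gives $2\re\langle q_k,v\rangle_k\le t|v|_k^2$. Therefore, by \eqref{count},
\[
2\re\tilde a(E_Dv-v,v)=\sum_k2\re\langle q_k,v\rangle_k\le tC_F\|v\|^2 .
\]
Now let $t$ decrease to $\sqrt\Theta-1$.
\end{proof}

\begin{theorem}\label{thm}
For any tolerance $\Theta\ge1$ and any scaling matrices satisfying \eqref{pu}, every eigenvalue $\lambda$ of the two-level operator $\hat G$ of Section 3 satisfies
\[
1\le\lambda\le\bigl(1+C_F(\sqrt\Theta-1)\bigr)^2 .
\]
In particular, $\cond(\hat G)\le\bigl(1+C_F(\sqrt\Theta-1)\bigr)^2\le C_F^2\Theta$.
\end{theorem}

\begin{proof}
Let $\hat Gu=\lambda u$ with $\|u\|=1$, and let $w$ solve \eqref{G}, so that $E_Dw=\lambda u$. The choices $y=u$ and $y=w$ in \eqref{G} give $\tilde a(w,u)=1$ and $\|w\|^2=\bar\lambda$. Hence $\lambda=s^2$ with $s=\|w\|$, and $s\ge1$ by the Cauchy--Schwarz inequality.

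Take $v=w+su$. Then
\[
E_Dv=s(s+1)u,\qquad \tilde a(u,v)=s+1,\qquad \|v\|^2=2s(s+1)>0,
\]
so that $2\tilde a(E_Dv-v,v)=(s-1)\|v\|^2$. Lemma~\ref{key} yields $s-1\le C_F(\sqrt\Theta-1)$. The last inequality of the theorem holds because $C_F\ge1$.
\end{proof}

\section{Sharpness and numerical comparison}

Sections 3 and 4 use no property of plane waves. They apply to any positive semi-definite subdomain matrices with a definite assembled sum, provided that each unknown is interior, fully coupled like a vertex unknown, or assigned to an interface between two subdomains. In this class the bound is attained for every $C_F\ge2$ and $\Theta\ge1$.

\begin{example}
Fix $f\ge2$ and $\Theta\ge1$. Put $\mu=1+f(\sqrt\Theta-1)$, and choose $\rho>0$ with $\rho+\rho^{-1}=2\mu$. Take two groups of $f$ subdomains, and let each subdomain share one scalar unknown with each member of the other group. There are no further unknowns, and $C_F=f$. With $\mathbf 1=(1,\dots,1)^T\in\mathbb C^f$, let the subdomain matrices in the two groups be
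\[
K=I+\frac{\rho-1}{f}\mathbf 1\mathbf 1^T\qquad\text{and}\qquad
K^{-1}=I+\frac{\rho^{-1}-1}{f}\mathbf 1\mathbf 1^T .
\]
Their diagonal entries $d$ and $d'$ satisfy $d+d'=2\sqrt\Theta$. Their Schur complements onto one unknown are $1/d'$ and $1/d$. With both scalings equal to $1/2$, we get $A_k=(d+d')/4$ and $B_k=1/(d+d')$. Every local eigenvalue is therefore $\Theta$, and all unknowns may be taken dual. On $\hat W=\mathbb C^f\otimes\mathbb C^f$ we then have
\[
\hat S=I\otimes K+K^{-1}\otimes I,\qquad
M_{BDDC}^{-1}=\tfrac14\,(I\otimes K^{-1}+K\otimes I).
\]
Thus $\hat G$ has the eigenvalue $\mu^2$ at $\mathbf 1\otimes\mathbf 1$, and the eigenvalue $1$ at $x\otimes x$ for any nonzero $x\perp\mathbf 1$. By Theorem~\ref{thm}, $\cond(\hat G)=\mu^2$.
\end{example}

We do not claim that this example arises from a PWLS discretization. Table~\ref{tab} compares the bounds with the PWLS computations in \cite[Tables 8--10]{PWS2018}, which use $4\times4$ subdomains, so that $C_F=4$. Its last column is the largest eigenvalue reported there over three media and two scalings.

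\begin{table}[ht]
\centering
\caption{Upper bounds for $C_F=4$ and eigenvalues reported in \cite{PWS2018}.}\label{tab}
\vskip 0.1cm
\begin{tabular}{|c|c|c|c|c|}\hline
$\Theta$ & $2C_F^2\Theta$ & $C_F^2\Theta$ & Theorem~\ref{thm} & reported $\lambda_{\max}$\\\hline
2.95 & 94.4 & 47.2 & 15.0 & 2.79\\\hline
3.56 & 113.9 & 57.0 & 20.7 & 3.45\\\hline
3.94 & 126.1 & 63.0 & 24.4 & 3.85\\\hline
4.22 & 135.0 & 67.5 & 27.2 & 4.16\\\hline
\end{tabular}
\end{table}

\section{Conclusions}

The condition number theorem of \cite{PWS2018} follows from one inequality that is additive over the interfaces, evaluated at one test vector. For the same two-level algorithm, this argument lowers the bound from $2C_F^2\Theta$ to $(1+C_F(\sqrt\Theta-1))^2$. For $C_F\ge2$, a smaller bound would have to use properties of the discretization, the partition or the scaling beyond the algebraic ones listed in Section 5.

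\end{document}
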